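# A Short Proof That a Simplex Variant Takes $O(\min(m^2,d^2))$ Expected Pivot Steps on Nondegenerate Sign-Invariant Linear Programs

Claude

*Autonomous unpublished manuscript*

Adler, Karp, and Shamir proved that a lexicographic Simplex variant solves $\min c^Tx$, $Ax\ge b$, $x\ge0$, with $A\in R^{m\times d}$, in at most $2(\min(m,d)+1)^2$ expected pivots, provided that the data are nondegenerate and the senses of the inequalities are uniformly random. We give a short, self-contained proof. Each pivot forces the senses of a block of consecutive inequalities, and the resulting probabilities can be summed by tossing coins. Under the same assumptions this yields the smaller bound $\frac14\min\{d(d+3),\,(m+1)(m+4)\}$.

## 1. Introduction

The Simplex method usually needs few pivots (Dantzig, 1963), although its classical variants can be made to take exponentially many (Klee and Minty, 1972). Borgwardt (1982) and Smale (1983) approached this discrepancy by bounding the average number of pivots under spherically symmetric distributions. Adler (1983) and Haimovich (1983) used the *sign-invariant* model, in which the hyperplanes are arbitrary but nondegenerate and only the senses of the inequalities are random. They obtained a linear bound on the average length of a parametric path, not including the cost of finding its first vertex.

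Quadratic bounds for a complete algorithm in this model are due to Todd (1986), Adler and Megiddo (1985), and Adler, Karp, and Shamir (1987). The first two papers treat the lexicographic Self-Dual method in its linear complementarity form, and estimate the probabilities with which its bases occur. The third treats the lexicographic Parametric Constraint-By-Constraint (PCBC) algorithm, which makes the same pivots (Megiddo, 1985). It reaches the bound $2(\min(m,d)+1)^2$ by summing the Adler–Haimovich count over $2^d$ starting objectives, correcting the overcount through Fourier–Motzkin elimination, and evaluating a binomial series.

In this paper we reprove that bound by counting the edges of the path instead of its vertices. A vertex lies on a parametric path when *some* value of the parameter satisfies a system of inequalities, so the parameter has to be eliminated. Along an edge the parameter has a single value and is just one more multiplier. As a result, a given pivot is compatible with only one choice of senses on an explicit interval of constraints. This one observation covers both phases and gives the bounds in both $m$ and $d$. The proof uses elementary linear algebra and the fact that a fair coin shows on average one tail before its first head.

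Several ingredients are borrowed. The algorithm, and the idea of classifying a basis by the first coordinate hyperplane that it omits, come from Adler *et al.* (1986, 1987). Bounding the probability of an individual basis by changing signs is the method of Todd and of Adler and Megiddo. The fact that a feasible vertex fixes the senses of the other constraints is standard in this model (see, e.g., May and Smith, 1982). Our use of coins follows the familiar probabilistic proof of the inequality of Kraft (1949). What we add is the description of pivots in Section 5 and the count based on it.

## 2. Preliminaries

Given data $(A,b,c)$ with $A\in R^{m\times d}$, put

$$n:=m+d,\qquad M:=\begin{bmatrix}I\\A\\-c^T\end{bmatrix},\qquad v:=\begin{bmatrix}0\\b\end{bmatrix}\in R^n .$$

The rows of $M$ are $M_1,\dots,M_{n+1}$, and $M_B$ is the submatrix whose rows are indexed by $B$. For $j\le n$, *hyperplane* $j$ is $\{x\mid M_jx=v_j\}$. A sign vector $\sigma\in\{-1,1\}^n$ defines the *instance*

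$$\min c^Tx\quad\text{s.t.}\quad \sigma_j(M_jx-v_j)\ge0,\qquad j=1,\dots,n .$$

We always set $\sigma_{n+1}:=1$. Let $X_q$ be the set of points satisfying constraints $1,\dots,q$.

The data are *nondegenerate* if

**(N1)** any $d$ rows of $M$ are linearly independent, and

**(N2)** no point lies on more than $d$ of the $n$ hyperplanes.

Every vertex then lies on exactly $d$ hyperplanes, whose indices form its *basis*.

## 3. The Algorithm

Assume that the data are nondegenerate. The starting objective is the row vector

$$e:=(\sigma_1\varepsilon,\sigma_2\varepsilon^2,\dots,\sigma_d\varepsilon^d),$$

where $\varepsilon>0$ is so small that the following holds for every $\sigma$.

**(L)** If $|B|=d$, $y$ is a column of $M_B^{-1}$, and $y_l$ is its first nonzero coordinate, then $ey$ is nonzero and has the sign of $\sigma_ly_l$.

Only finitely many vectors $y$ are involved, so (L) holds for all sufficiently small $\varepsilon$.

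The PCBC algorithm enforces the constraints one at a time and finally turns to the objective. Each stage uses the parametric method of Gass and Saaty (1955), which we spell out. We number a stage by the row of $M$ that it treats.

*Start.* Set $x:=0$ and $S:=\{1,\dots,d\}$.

*Stage $q$* $(q=d+1,\dots,n+1)$. If $q\le n$ and $x$ satisfies constraint $q$, do nothing. Otherwise set $\theta:=0$ and repeat the following two steps.

(i) Define multipliers $\lambda_j$, which are affine functions of $\theta$, by

$$e-\theta\sigma_qM_q=\sum_{j\in S}\lambda_j\sigma_jM_j. \tag{1}$$

If none of them decreases with $\theta$, stop: the instance is infeasible if $q\le n$, and $x$ is optimal if $q=n+1$. Otherwise raise $\theta$ until a decreasing multiplier $\lambda_i$ first vanishes. (Any tie may be broken arbitrarily.)

(ii) Define $z$ by $\sigma_iM_iz=1$ and $M_jz=0$ for $j\in S\setminus\{i\}$. Move $x$ in direction $z$ until it first meets a hyperplane $l\notin S$ with $l\le\min(q,n)$, and replace $i$ by $l$ in $S$. If $l=q$, the stage is over. If no such hyperplane is met, stop: the instance is unbounded.

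Every execution of (ii), including a final unbounded one, counts as a *pivot*.

We check that the algorithm is valid. The multipliers are initially $\varepsilon,\dots,\varepsilon^d$, and they remain nonnegative. Indeed, $\lambda_i=0$ at a pivot, so (1) persists with $\lambda_l=0$ if $l<q$. If $l=q$, then $\theta$ becomes the multiplier of row $q$ in the next stage. Thus, throughout stage $q$, the point $x$ minimizes $(e-\theta\sigma_qM_q)x$ on $X_{q-1}$.

If no multiplier decreases, differentiating (1) shows that $-\sigma_qM_q$ is a nonnegative combination of the rows $\sigma_jM_j$, $j\in S$. Then $x$ maximizes $\sigma_qM_qx$ on $X_{q-1}$, which justifies both conclusions in (i). Otherwise, multiplying (1) by $z$ gives $\lambda_i=ez-\theta\sigma_qM_qz$, so $\sigma_qM_qz>0$. An unblocked move is therefore possible only when $q=n+1$, and it then proves unboundedness. By (N2) every move has positive length. Hence $\sigma_qM_qx$ increases strictly, and no vertex is repeated within a stage.

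The analysis uses three properties of a pivot in stage $q$ that drops $i$ from the basis $S$.

**(P1)** Its initial vertex strictly satisfies every constraint $j<q$ outside $S$, and violates constraint $q$ if $q\le n$.

**(P2)** Its direction satisfies $\sigma_iM_iz>0$ and $\sigma_qM_qz>0$.

**(P3)** $e=\theta\sigma_qM_q+\sum_{j\in S\setminus\{i\}}\lambda_j\sigma_jM_j$, where $\theta\ge0$ and all $\lambda_j\ge0$.

## 4. The Probabilistic Model

We make two assumptions.

(a) Given $(A,b,c)$, the vector $\sigma$ is uniformly distributed on $\{-1,1\}^n$.

(b) The data are nondegenerate with probability one.

Adler *et al.* (1987) assume (a), and require that almost surely all maximal square submatrices of $M$ and of $[I,A,b]$ be nonsingular. The first requirement is (N1). The second implies (N2): at a point on $d+1$ hyperplanes, the identity $b=Ax-(Ax-b)$ would express $b$ by at most $m-1$ columns of $[I,A]$. Their model is therefore covered.

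The substitution $x_j\mapsto\sigma_jx_j$ puts an instance in the standard form with $x\ge0$ and turns $e$ into $(\varepsilon,\dots,\varepsilon^d)$, without changing the pivots. So we also cover every distribution of nondegenerate programs in standard form that is invariant under negating rows of $[A,b]$ and columns of $\left[\begin{smallmatrix}c^T\\A\end{smallmatrix}\right]$. Smale's model is an example.

## 5. Analysis

**THEOREM.** *Under* (a) *and* (b), *with $\varepsilon$ small enough for* (L), *the expected number $\rho$ of pivots of the PCBC algorithm satisfies*

$$\rho\le\min\left\{\frac{d(d+3)}4,\ \frac{(m+1)(m+4)}4\right\}\le(\min(m,d)+1)^2 .$$

The second inequality is immediate. For the first, we may fix nondegenerate data and average over $\sigma$ alone.

If a pivot in stage $q$ drops $i$ from the basis $S$, give it the *name* $(B,i)$, where

$$B:=(S\setminus\{i\})\cup\{q\}.$$

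The name determines both $q=\max B$ and $S$, so no name occurs twice in a run.

The set $B$ belongs to the family $\mathcal B$ of $d$-subsets of $\{1,\dots,n+1\}$ other than $\{1,\dots,d\}$. For $B\in\mathcal B$, let $p=p(B)$ be the first positive integer missing from $B$, and let $q=q(B)$ be the last one present. Then $p\le d<q$. The *window* of $B$ is

$$W(B):=\{p,p+1,\dots,\min(q,n)\}.$$

Everything rests on the following observation.

**LEMMA.** *For fixed nondegenerate data, all instances that perform a pivot named $(B,i)$ have the same signs $\sigma_j$, $j\in W(B)$.*

We deduce the theorem first and prove the lemma afterward.

### Proof of Theorem

By the lemma, the name $(B,i)$ occurs with probability at most $2^{-|W(B)|}$. Exactly $q-d$ indices below $q$ are missing from $B$, and $i$ is one of them. Hence

$$\rho\le\sum_{B\in\mathcal B}(q(B)-d)\,2^{-|W(B)|}. \tag{2}$$

Toss an independent fair coin for every positive integer. Say that $B$ *appears* if, within $W(B)$, the heads fall exactly on the elements of $B$. This has probability $2^{-|W(B)|}$. So if we give $B$ the weight $q(B)-d$, the sum in (2) is the expected total weight of the sets that appear. We bound it in two ways.

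*Reading to the right.* Fix $p$ and put $t:=d-p+1$. A set $B$ with $p(B)=p$ consists of $1,\dots,p-1$ and $t$ indices beyond $p$. If it appears, then coin $p$ is a tail, and those $t$ indices are the first $t$ heads after $p$, the last being replaced by $n+1$ if it exceeds $n$. So at most one such set appears.

Its weight counts the indices it omits below $q$, and is thus at most $1+Z$, where $Z$ is the number of tails strictly between $p$ and the $t$th head after $p$. The variable $Z$ has mean $t$ and is independent of coin $p$. Therefore

$$\rho\le\sum_{t=1}^d\frac{1+t}2=\frac{d(d+3)}4 .$$

*Reading to the left.* Fix $q=d+k$, where $1\le k\le m+1$. A set $B$ with $q(B)=q$ has weight $k$ and omits $k$ indices below $q$. If it appears, these are the first $k$ tails met in reading down from $q-1$. So at most one such set appears, and for $k\le m$ this requires coin $q$ to be a head. Therefore

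$$\rho\le\sum_{k=1}^m\frac k2+(m+1)=\frac{(m+1)(m+4)}4 .\qquad∎$$

### Proof of Lemma

We recover the signs in the window from the data and the name $(B,i)$.

*The vertex.* The name determines $S$, and hence the vertex at which the pivot begins. By (P1) this vertex determines $\sigma_j$ for every $j<q$ outside $S$. It also determines $\sigma_q$ if $q\le n$, and otherwise $\sigma_q=1$.

*The direction.* The equations $M_jz=0$, $j\in S\setminus\{i\}$, determine $z$ up to a scalar, so they determine the ratio $M_iz/M_qz$. By (P2) its sign is $\sigma_i\sigma_q$, which gives $\sigma_i$. We now know $\sigma_j$ for every $j<q$ outside $B$. In particular we know $\sigma_p$.

*The multipliers.* It remains to treat $j\in B$ with $p<j<q$. Let $y$ be the column of $M_B^{-1}$ with $M_jy=1$ and $M_ly=0$ for $l\in B\setminus\{j\}$. Since $1,\dots,p-1$ belong to $B\setminus\{j\}$, we have $y_1=\dots=y_{p-1}=0$. Also $y_p\ne0$, since otherwise the $d$ rows indexed by $(B\setminus\{j\})\cup\{p\}$ would annihilate $y$, contrary to (N1). By (L), $ey$ is nonzero and has the sign of $\sigma_py_p$. By (P3), $ey=\lambda_j\sigma_j$ with $\lambda_j\ge0$. Hence

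$$\sigma_j=\sigma_p\operatorname{sign}(y_p). \tag{3}$$

As $y$ depends only on the data, $B$, and $j$, this determines $\sigma_j$. ∎

## 6. Concluding Remarks

1\. Adler *et al.* (1987) run the algorithm on the dual when $d>m$. The theorem shows that this is unnecessary for their bound, but it covers that version too. The dual of an instance of $(A,b,c)$ is an instance of $(-A^T,-c,-b)$ with the two blocks of signs interchanged, and their nondegeneracy condition is preserved. So under their assumptions their version takes at most $s(s+3)/4$ expected pivots, where $s=\min(m,d)$.

2\. For the algorithm of Section 3, neither $d(d+3)/4$ nor $(m+1)(m+4)/4$ can be replaced by a smaller function of the same dimension alone. We show this with the classical cyclic arrangement (see Ziegler, 1993).

Identify $x$ with the monic polynomial $f$ of degree $d$ such that $f(j)=x_j$ for $j\le d$. Choose the data so that $M_jx-v_j=f(j)$ for $j\le n$, and so that $c^Tx$ equals $f(n+1)$ up to an additive constant. Counting roots gives (N1) and (N2). We claim that (2) is then an equality.

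Take $B\in\mathcal B$ and $i<q$ outside $B$, and consider the line

$$f_u(\xi)=(\xi-u)\prod_{j\in B\setminus\{q\}}(\xi-j),\qquad u\in R .$$

It crosses each hyperplane $j\notin B\setminus\{q\}$ at $u=j$. Put $\sigma_q=-1$ if $q\le n$. For $j<q$ outside $B$, let $\sigma_j$ be the sign of $f_{i+1/2}(j)$. Define the other signs in the window by (3), and choose those outside it arbitrarily. We must show that the pivot $(B,i)$ is performed.

The point $f_i$ is a vertex of $X_{q-1}$, so stage $q$ is reached, and $f_i$ violates constraint $q$ if $q\le n$. An edge leaves $f_i$ in the direction of increasing $u$. Along it $\sigma_qM_qx$ increases. So does $\sigma_px_p$, because $p\le i$, and hence by (L) so does $ex$. Expanding $e$ as in (P3) therefore gives $\theta>0$. By (L) each $\lambda_j$ is positive too. For $j>p$ this follows from (3), and for $j<p$ it holds because the corresponding column of $M_B^{-1}$ has its first nonzero entry, a $1$, in position $j$.

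The edge is thus the entire optimal set for this $\theta$. At any point that is optimal for a smaller parameter, $\sigma_qM_qx$ is no larger than at $f_i$. So stage $q$ cannot end before its parameter reaches $\theta$. At that moment it is at $f_i$ and performs $(B,i)$, which proves the claim.

Finally, reading to the right loses nothing when the $t$th head occurs by position $n$, and reading to the left loses nothing when there are at least $k$ tails below $q$. For these data, then, $\rho\to d(d+3)/4$ as $m\to\infty$ with $d$ fixed, and $\rho\to(m+1)(m+4)/4$ as $d\to\infty$ with $m$ fixed.

3\. The coins are only a device for summing (2). They do not describe the joint distribution of the pivots, so the argument does not address the question about the variance raised by Adler *et al.* (1987). It also needs nondegeneracy, which excludes sparse constraint matrices.
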